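# Near-Optimal Acquisition of Agreement Labels on Every Candidate Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a classifier by worst-group error can require labels on points where all candidates agree. A recent completion criterion decides whether a given bank of candidates needs any such labels. We determine how many it needs and how to acquire them. For every bank, finite audit pool and regret tolerance, a ratio defined by single-group threshold tests characterizes the optimal number of agreement labels, up to polylogarithmic factors and an arbitrarily small fixed slack in the failure probability. One polynomial-time selector attains this number on all banks, with no loss in the tolerance. Uniform sampling of agreement points can be exponentially worse. The selector is efficient although the optimal number itself is NP-hard to approximate within a polynomial factor. Unless NP ⊆ BPP, no such guarantee exists for disagreement labels. In a special case we obtain a closed form, which shows that the deterministic and randomized query complexities of a monotone DNF with $M$ terms differ by a factor $O(\log^2M)$.

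## 1 Introduction

An error shared by all candidates raises the risk of one group, and so can change which candidate has the smallest worst-group risk. Anonymous (2026) characterized when this matters. Once the disagreement points are labeled, their completion criterion tests whether some candidate is near-optimal under every labeling of the remaining points. When the test fails, their procedure CAWS samples agreement points uniformly. They bound the cost for the hardest two-candidate problems and leave instance-adaptive acquisition open.

An auditor, however, holds one particular bank. Its disagreement labels determine which groups can separate which candidates, and the labels seen in one group determine which others still matter. Among banks of polynomial size with $G$ groups, some need $O(\log G)$ agreement labels and others nearly $G$ (Section 5). A rate stated in terms of problem dimensions cannot tell them apart.

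We ask whether one selector can match, on every bank, the best selector designed for that bank with unlimited computation. Theorem 1 shows that it can, within polylogarithmic factors and in polynomial time. The cost is governed by a *completion ratio*, which compares the price of a single threshold test with what that test reveals about the winner. At failure level zero, the ratio vanishes exactly when the completion criterion holds.

The main difficulty is the lower bound. Tests that are individually uninformative might become informative in combination. We rule this out using a property specific to agreement labels: more shared errors never lower any candidate's risk. This allows any hard prior to be rebuilt with independent groups. Proposition 2 shows that the guarantee does not extend to disagreement labels, which lack this property.

## 2 Related Work

**Worst-group selection with limited labels.** Rittler and Chaudhuri (2023) and Zhang and Zhou (2025) bound the label complexity of active learning across groups through VC dimension and disagreement coefficients. Their lower bounds, where given, concern specially constructed problems, as do those of Anonymous (2026). Archer and Kelbel (2026) and Kuboyama (2026) study certification on fixed pools for other objectives. Our benchmark is that of competitive active learning, developed for a single distribution by Dasgupta (2004) and Price and Zhou (2023).

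**Sequential identification and information ratios.** Maximin and structured best-arm identification obtain lower bounds by changing measure around the true parameter (Garivier et al., 2016; Huang et al., 2017). Here such bounds can be too small by nearly $\sqrt G$. The decision-estimation framework leaves a gap of the logarithm of the number of models (Foster et al., 2021), which here is of order $G$ or more. Refinements remove this gap for convex model classes, or convexify groups of models in the upper bound (Chen et al., 2024; Liu et al., 2025). The labelings of a fixed pool do not form a convex class.

Our ratio is a relative of the information ratio of Russo and Van Roy (2016), and our selector follows the exploration-by-optimization principle (Lattimore and Szepesvári, 2020). What is new is the matching lower bound for every bank, and the reduction of the optimization to a linear program of polynomial size. The lower bound uses an inequality of Jayram (2009).

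**Evaluating monotone formulas.** Our special case is the probing problem studied for quorum systems by Peleg and Wool (2002). For expected cost under product distributions, logarithmic approximations are known when both a DNF and a CNF are given (Deshpande et al., 2014). Allen et al. (2017) treat few or short terms. For worst-case cost, deterministic complexity is at most quadratic in randomized complexity for monotone functions (Nisan, 1991). We know of no earlier near-linear relation for monotone DNFs of polynomial size.

## 3 Setting: The Best Selector for a Fixed Bank

The pool has $N$ points in $G$ disjoint groups of sizes $N_g\ge1$, and there are $M\ge2$ candidates. All disagreement labels are known. They contribute $d_{mg}$ to the risk of candidate $m$ in group $g$. Group $g$ has $n_g$ agreement points, of which an unknown number $k_g$ are *errors*, meaning that the common prediction is wrong. Thus

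$$R_{mg}(k_g)=d_{mg}+\frac{k_g}{N_g},\qquad W_m(k)=\max_gR_{mg}(k_g),\qquad \mathrm{Reg}_m(k)=W_m(k)-\min_{m'}W_{m'}(k).$$

Only zero-one loss is used, so the classifiers may be multiclass.

We allow side information $k\in\mathcal K=\prod_g\mathcal K_g$, with arbitrary nonempty sets $\mathcal K_g\subseteq\{0,\dots,n_g\}$. A *completion* is a labeling of the agreement points with counts in $\mathcal K$.

A selector queries agreement points adaptively, may randomize, and returns a candidate $\widehat m$. Fix a tolerance $\tau\ge0$. The selector is *$\delta$-correct* if $\mathbb P(\mathrm{Reg}_{\widehat m}>\tau)\le\delta$ on every completion. The benchmark is

$$T^*_\delta=\inf_{\delta\text{-correct selectors}}\ \max_{\text{completions}}\ \mathbb E[\text{number of agreement labels}].$$

The selector in this infimum may be tailored to the bank, the group sizes, $\mathcal K$ and $\tau$.

## 4 A Quantitative Completion Criterion

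### 4.1 The completion ratio

**Probes.** A probe $e=(g,l,u)$, with integers $0\le l<u\le n_g$, tests $k_g\le l$ against $k_g\ge u$. Its price at true count $k$ is

$$c_e(k)=t_g(\min\{k,l\},u),\qquad t_g(l,u)=\min\Big\{n_g,\ \frac{u(n_g-l)}{(u-l)^2}\Big\}.$$

Prices lie in $[1,N]$. Widening $[l,u]$ can only decrease $t_g$, so $c_e$ is nondecreasing.

**Witnesses.** A witness $z=(m_z,w_z)$ asserts that candidate $m_z$ has worst-group risk at most $w_z$. It confines each count to

$$\mathcal K_{zg}=\{k\in\mathcal K_g:R_{m_zg}(k)\le w_z\}.$$

Let $\mathcal Z$ contain the witnesses for which $w_z$ is a possible group risk of $m_z$ and every $\mathcal K_{zg}$ is nonempty. Then $|\mathcal Z|\le2MN$. The indicator $\phi_{mzg}(k)=\mathbf 1\{R_{mg}(k)>w_z+\tau\}$ records that group $g$ makes $m$ lose to $z$ by more than $\tau$.

**Priors.** A prior $P$ consists of a law $\mu$ on $\mathcal Z$ and a law $P_{zg}$ for a count $K\in\mathcal K_{zg}$, for each $z$ and $g$. Write $P_g=\sum_z\mu_zP_{zg}$ and $\sigma_{mz}=\sum_g\mathbb E_{P_{zg}}\phi_{mzg}(K)$. The prior is *$\delta$-ambiguous* if

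$$\sum_z\mu_z\min\{1,\sigma_{mz}\}>\delta\quad\text{for every candidate }m.$$

The mean price and the *contrast* of a probe $e=(g,l,u)$ are

$$C_e=\mathbb E_{P_g}c_e(K),\qquad I_e=\sum_{z,z'}\mu_z\mu_{z'}\big(P_{zg}(K\ge u)-4P_{z'g}(K>l)\big)_+ .$$

The completion ratio is

$$\Gamma_\delta=\sup_{P\ \delta\text{-ambiguous}}\ \min_e\frac{C_e}{I_e}.\tag{1}$$

If no prior is $\delta$-ambiguous, set $\Gamma_\delta=0$. Otherwise $\Gamma_\delta\ge1$. Taking a prior of full support shows that $\Gamma_0=0$ exactly when one candidate is $\tau$-optimal under every completion, which is the criterion of Anonymous (2026).

**Theorem 1 (Agreement-label complexity of every bank).** *Fix any bank, $\mathcal K$, $\tau\ge0$, $\delta\in[0,1)$ and $\eta\in(0,1/2]$. Put $\Lambda=\ln(8MN/\eta)$.*

*(a) The ratio satisfies $\Gamma_{\delta+\eta}\le2^{27}\eta^{-3}\Lambda^3\,T^*_\delta$.*

*(b) Algorithm 1 is $(\delta+2\eta)$-correct and runs in time polynomial in the input size and $1/\eta$. On every completion, it uses at most $2^{13}\eta^{-1}\Lambda^2\,\Gamma_{\delta+\eta}$ agreement labels in expectation.*

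*In particular, it uses $O(\eta^{-4}\Lambda^5)\,T^*_\delta$ agreement labels in expectation, at the same tolerance $\tau$.*

There is no additive term, so the selector queries nothing when $T^*_\delta=0$. The overhead is polylogarithmic in the number of groups and does not involve the number of prediction strata.

**Why single probes bound all selectors.** Start from an ambiguous prior under which every probe has a poor ratio. Draw the groups independently from upper quantiles of their marginal laws. This defines a null pool. To plant a witness, move a count only where the witness's own quantiles differ markedly from the marginal ones.

Because the quantiles are high, every candidate that had an appreciable chance of losing to the witness now loses, and all of them lose at once. Adapting the output to the observed counts therefore does not help unless the selector learns something about the witness. But each move creates contrast for some probe, so moves are either rare or expensive to detect. Appendix B gives the proof.

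### 4.2 A selector that attains the ratio

The selector maintains weights $\mu$ on the witnesses. A *plan* consists of:

- a law $\pi$ on candidates, and numbers $\xi_{mz}\in[0,\pi_m]$;
- probe rates $q_e\ge0$ with $\sum_eq_e\le1$;
- transfers $r_{ezz'}\in[0,q_e]$, which move weight from $z'$ to $z$ when probe $e$ reports a high count.

Put $a^+_{ez}=\sum_{z'}\mu_{z'}r_{ezz'}$ and $a^-_{ez}=\sum_{z'}\mu_{z'}r_{ez'z}$. For $e=(g,l,u)$, let

$$\psi_{ez}(k)=\tfrac14a^+_{ez}\mathbf 1\{k\ge u\}-a^-_{ez}\mathbf 1\{k>l\}.$$

For $\gamma\ge0$, define

$$v_z=1-\sum_m\xi_{mz}+\sum_g\max_{k\in\mathcal K_{zg}}\Big\{\sum_m\xi_{mz}\phi_{mzg}(k)+\sum_{e\text{ in group }g}\big(q_ec_e(k)-\gamma\psi_{ez}(k)\big)\Big\}.\tag{2}$$

When $z$ is the true witness, $v_z$ bounds failure probability plus price, minus $\gamma$ times progress. Let $V(\mu,\gamma)$ be the minimum of $\sum_z\mu_zv_z$ over plans. The maxima in (2) are taken group by group, so this is a linear program of polynomial size.

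**Algorithm 1**

Set $B=\lceil2^{32}\eta^{-3}\Lambda^3N\rceil$, $\epsilon=\eta/(8B^2)$ and $H=\lceil4\Lambda/(\epsilon\eta)\rceil$. Start with $\mu$ uniform and repeat for $H$ rounds:

1. Find the least $\gamma\in\{0,1,2,4,\dots\}$ with $V(\mu,\gamma)\le\delta+\eta$, and an optimal plan.
2. Run at most one probe (Appendix A.1), choosing $e$ with probability $\epsilon\gamma q_e$.
3. If probe $e$ ran and returned 1, put $f_z=1+(a^+_{ez}-a^-_{ez})/(2q_e)$. Otherwise put $f_z=1$.
4. Multiply each $\mu_z$ by $f_z(1+\epsilon v_z)$ and renormalize.

Choose a round uniformly at random and return a draw from its law $\pi$.

**Without a disagreement census.** The proofs treat $d$ as an arbitrary known matrix. An estimate $\widehat d$ with entrywise error at most $\beta$ changes each regret by at most $2\beta$. Running the selector on $\widehat d$ at tolerance $\tau+2\beta$ therefore achieves tolerance $\tau+4\beta$. Its agreement cost is still $O(\eta^{-4}\Lambda^5)$ times the benchmark for $(d,\tau)$.

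## 5 How Much Does the Bank Matter?

Let $\mathcal A$ be a family of $M$ nonempty sets, called terms, with union $\{1,\dots,G\}$. Given unknown bits $k_g$, a term is *clean* if $k_g=0$ throughout it. Finding a clean term, or reporting that none exists, is the evaluation of a monotone DNF in the variables $1-k_g$.

This is a selection problem with one extra candidate and one extra group. Give group $g$ one agreement point, and two further points on which exactly the terms containing $g$ err. Add a default candidate and a group of six points. The default errs on five of these, and every term errs on the sixth. A term then has worst-group risk $2/3$ if clean and $1$ otherwise, while the default has risk $5/6$. Take $\tau=0$.

Let $\mathsf D$ be the deterministic query complexity of this task. Let $\mathsf R$ be the least worst-case expected cost of deciding, with error at most $1/3$, whether a clean term exists. Then $\mathsf R\le T^*_\delta\le\mathsf D$ for $\delta\le1/3$. For a law $\mu$ on terms, write $\mu(g)=\mu\{A:g\in A\}$, and set

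$$\Phi=\sup_\mu\ \min_{A\in\mathcal A}\ \sum_{g\in A}\frac1{\mu(g)}.$$

**Theorem 2 (Closed form for monotone DNFs).** *For every such family,*

$$\frac{\Phi}{4\ln(12M)}\le\mathsf R\le\mathsf D\le(1+\ln M)\,\Phi.$$

*A deterministic polynomial-time rule attains the upper bound. Hence $\mathsf D=O(\mathsf R\log^2(2M))$.*

Some power of $\log M$ is necessary. The binary AND–OR tree has $\log M=O(\sqrt G)$, $\mathsf D=G$ and $\mathsf R=O(G^{0.754})$ (Saks and Wigderson, 1986).

**Uniform sampling can be exponentially worse.** Consider the monotone address function (Wegener, 1985). It has $2p$ address groups and one data group $g_S$ for each $p$-subset $S$ of them. Its terms are the sets $S\cup\{g_S\}$ and all $(p+1)$-subsets of the address groups. Reading the address and at most one data group costs $O(\log G)$ labels. When the clean address groups are exactly $S$, CAWS cannot certify before it samples $g_S$, which takes more than $G/2$ labels on average.

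**Optimality on every completion is impossible.** Take $\sqrt G$ disjoint terms of size $\sqrt G$. Each completion has a certificate of $\sqrt G$ labels, and some correct selector checks that certificate first. Yet uniform $\mu$ gives $\Phi\ge G$, so every selector pays $\Omega(G/\log G)$ on some completion. This is why the benchmark fixes the bank and takes the worst case over completions.

## 6 What Remains Computationally Hard?

Whether agreement labels are necessary can be tested in time $O(MG)$ (Anonymous, 2026), and Theorem 1 acquires them near-optimally. Predicting their number is much harder. The selector avoids that problem because it solves the linear program only at the weights it visits.

**Proposition 1 (The optimal cost is inapproximable).** *For fixed $\delta\le1/3$ and $\alpha>0$, approximating $T^*_\delta$ within a factor $G^{1/2-\alpha}$ is NP-hard.*

The second result explains why Theorem 1 is a statement about agreement labels.

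**Proposition 2 (Disagreement labels admit no competitive selector).** *Allow some disagreement labels to be unknown, and let $T^*_\delta$ count all further labels. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time selector is $0.055$-correct on every input and queries nothing whenever $T^*_{0.05}=0$.*

## 7 Discussion

The completion criterion is the zero case of a quantity that measures the agreement-label cost of every bank. Although selectors can combine evidence from many groups in arbitrary ways, single-group threshold tests account for that cost, and a linear program identifies which tests to run.

**Limitations.** Theorem 1 compares failure levels $\delta+2\eta$ and $\delta$, at a price polynomial in $1/\eta$. It is therefore a result about moderate confidence. Its constants, logarithmic powers and running time are far too large for practical use, although the rule behind Theorem 2 is simple. The benchmark concerns disjoint groups and does not optimize the split between agreement and disagreement labels.

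## A The Price of Distinguishing Two Counts

Write $h^2(P,Q)=1-\sum\sqrt{PQ}$. The Hellinger distance $h$ is a metric, $h^2$ is jointly convex, and total variation is at most $\sqrt2\,h$.

Let $\vartheta(p)=\arcsin\sqrt p$. For $p<p'$ and $\Delta=\vartheta(p')-\vartheta(p)$, we have $h^2(\mathrm{Ber}(p),\mathrm{Ber}(p'))=1-\cos\Delta\le\sin^2\Delta$ and

$$\sin\Delta=\frac{p'-p}{\sqrt{p'(1-p)}+\sqrt{p(1-p')}}.$$

Consequently,

$$h^2(\mathrm{Ber}(p),\mathrm{Ber}(p'))\le\frac{(p'-p)^2}{p'(1-p)}\le4\Delta^2.\tag{3}$$

### A.1 Running a probe

At the start, order each group's agreement points uniformly at random. Let $\widehat p_s$ be the error fraction among the first $s$ points of group $g$. Let $\mathcal I_s$ be the interval with center $\vartheta(\widehat p_s)$ and radius $\sqrt{2\Lambda/s}$, or radius zero when $s=n_g$.

Probe $(g,l,u)$ examines $s=1,2,\dots$ in turn. It returns 0 if $\mathcal I_s$ lies strictly below $\vartheta(u/n_g)$. Otherwise it returns 1 if $\mathcal I_s$ lies strictly above $\vartheta(l/n_g)$. Otherwise it continues.

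**Lemma 1.** *With probability at least $1-\eta/(2N)$ over the orderings, every probe $e=(g,l,u)$ reads at most $33\Lambda c_e(k_g)$ labels, and its output $o_e$ satisfies $\mathbf 1\{k_g\ge u\}\le o_e\le\mathbf 1\{k_g>l\}$.*

*Proof.* Put $p=k_g/n_g$. The bound $\mathbb P(s\,\mathrm{kl}(\widehat p_s,p)>x)\le2e^{-x}$ holds for sampling without replacement (Hoeffding, 1963, Theorems 1 and 4). By Jensen's inequality,

$$\mathrm{kl}(a,p)\ge-2\ln\cos(\vartheta(a)-\vartheta(p))\ge(\vartheta(a)-\vartheta(p))^2.$$

Hence all intervals in all groups cover their true values, except with probability $2Ne^{-2\Lambda}\le\eta/(2N)$. Coverage gives the claim about $o_e$.

Under coverage, the probe has stopped once the length of $\mathcal I_s$ is below $\Delta=\vartheta(u/n_g)-\vartheta(\min\{k_g,l\}/n_g)$. It therefore reads at most $\min\{n_g,8\Lambda/\Delta^2+1\}$ labels. Now apply (3). □

### A.2 Two bounds on transcripts

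**Lemma 2 (Jayram, 2009).** *Let $a_0,a_i,b_i$ be nonnegative functions on a finite set. Suppose $P_S=a_0\prod_{i\in S}b_i\prod_{i\notin S}a_i$ is a probability mass function for every $S\subseteq[p]$, where $i$ ranges over $[p]$. Then*

$$h^2(P_\emptyset,P_{[p]})\le4\sum_ih^2(P_\emptyset,P_{\{i\}}).$$

*Proof.* We recall the argument. For disjoint $S,S'$ we have $P_SP_{S'}=P_\emptyset P_{S\cup S'}$, so $h(P_S,P_{S'})=h(P_\emptyset,P_{S\cup S'})$. Any $r$ Euclidean vectors satisfy $\sum_{i<j}\|y_i-y_j\|^2\le r\sum_i\|y_i\|^2$.

Apply this to $y_i=\sqrt{P_{S_i}}-\sqrt{P_\emptyset}$, for disjoint sets $S_1,\dots,S_r$ with $r$ even. A random perfect matching contains each pair with probability $1/(r-1)$. So merging the sets along some matching multiplies $\sum_ih^2(P_\emptyset,P_{S_i})$ by at most $r/(r-1)$. Pad $p$ to a power of two, start from singletons, and iterate. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. □

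Taking the factors to be conditional laws gives a chain rule for finite sequences:

$$h^2(P,Q)\le4\,\mathbb E_P\sum_ih^2\big(P_i(\cdot\mid\text{past}),\,Q_i(\cdot\mid\text{past})\big).\tag{4}$$

Fix a selector, and assume without loss of generality that it never repeats a query. Let $\mathbb P_k$ be the law of its transcript, including its output, when the $k_g$ errors in each group are placed independently and uniformly. Let $T_g$ count its queries in group $g$.

**Lemma 3.** *If $k$ and $k'$ agree outside group $g$, and $k_g,k'_g\in[l,u]$, then $h^2(\mathbb P_k,\mathbb P_{k'})\le60\,\mathbb E_kT_g/t_g(l,u)$.*

*Proof.* By monotonicity of $t_g$, assume $\{k_g,k'_g\}=\{l,u\}$. Write $n=n_g$. Let $s$ and $f$ count the errors and non-errors seen so far in group $g$. Say that the run *exits* when $s\ge u/2$ or $f\ge(n-l)/2$.

Apply (4), treating the whole transcript after exit as one step. On histories impossible under one law, give that law the other's conditional distribution. Before exit, only labels from group $g$ contribute. By (3), each contributes at most

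$$\frac{(u-l)^2}{(u-s)(n-l-f)}\le\frac{4(u-l)^2}{u(n-l)}\le\frac4{t_g(l,u)}.$$

The step after exit contributes at most 1, so it remains to bound the exit probability. We have $\mathbb P_k(T_g>n/2)\le2\mathbb E_kT_g/n$. Each of the first $n/2$ queries in the group is an error with conditional probability at most $2u/n$. By Markov's inequality, these queries produce at least $u/2$ errors with probability at most $4\mathbb E_kT_g/n$. The same bound holds for $(n-l)/2$ non-errors.

Exit thus has probability at most $10\mathbb E_kT_g/n\le10\mathbb E_kT_g/t_g(l,u)$. The resulting constant is $4(4+10)\le60$. □

## B The Lower Bound: Proof of Theorem 1(a)

Fix a $(\delta+\eta)$-ambiguous prior and a number $\gamma>0$ with $\gamma I_e\le C_e$ for all probes. Fix a $\delta$-correct selector with expected cost at most $T$ on every completion. It suffices to show that $\gamma\le2^{27}\eta^{-3}\Lambda^3T$.

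### B.1 Null and planted pools

For each group $g$, which we suppress in the notation, define the upper quantiles

$$x_j=\max\{k:P_g(K\ge k)\ge2^{-j}\},\qquad x^z_j=\max\{k:P_{zg}(K\ge k)\ge2^{-j}\}.$$

They are nondecreasing in $j$ and lie in the supports of their laws. Also $P_g(K>x_j)<2^{-j}$ and $P_{zg}(K>x^z_j)<2^{-j}$.

Let $y^z_j$ be the point of $[x^z_{j-3},x^z_{j+3}]$ closest to $x_j$. It belongs to $\mathcal K_g$ and is at most $x^z_{j+3}$, so it belongs to $\mathcal K_{zg}$.

Choose $j_0$ so that $L=2^{j_0}\in[64\Lambda/\eta,128\Lambda/\eta)$, and put $j_1=j_0+\lceil\log_2G\rceil$. Then $j_1-j_0+1\le2\Lambda$ and $2^{3-j_1}\le\eta/(4G)$. Draw independent indices $J_g\in\{j_0,\dots,j_1\}$ with $\mathbb P(J_g\ge j)=L2^{-j}$. They satisfy

$$L2^{-j-1}\le\mathbb P(J_g=j)\le L2^{-j}.\tag{5}$$

The *null pool* has count $x_{J_g}$ in group $g$. The *pool planted at $z$* has count $y^z_{J_g}$. In both, errors are placed uniformly and the counts lie in $\mathcal K$. Let $Q$ and $Q_z$ be the two transcript laws.

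### B.2 The selector must detect the planting

Let $F_z=\{m:\sigma_{mz}\ge\eta/2\}$. Ambiguity gives $\mu\{z:m\in F_z\}\ge\delta+\eta/2$ for every $m$. Since $Q$ does not depend on $z$,

$$\sum_z\mu_zQ(\widehat m\in F_z)\ge\delta+\eta/2.\tag{6}$$

Fix $z$ and $m\in F_z$, and put $p_g=\mathbb E_{P_{zg}}\phi_{mzg}(K)$. The groups with $p_g\ge2^{3-j_1}$ contribute at least $\eta/4$ to $\sigma_{mz}$. For such a group, let $j$ be the least index $j\ge j_0$ with $2^{3-j}\le p_g$.

Because $\phi_{mzg}$ is nondecreasing, it equals 1 at $x^z_{j-3}$. It therefore equals 1 at the planted count whenever $J_g\ge j$. This event has probability 1 if $j=j_0$, and at least $Lp_g/16$ otherwise. By independence, the probability that $\phi_{mzg}=0$ in every group is at most $e^{-L\eta/64}\le\eta/(8M)$.

The planted pool always has $W_{m_z}\le w_z$. So with probability at least $1-\eta/8$, all members of $F_z$ have regret above $\tau$ simultaneously. Correctness gives $Q_z(\widehat m\in F_z)\le\delta+\eta/8$.

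Comparing with (6), the average total variation between $Q$ and $Q_z$ is at least $3\eta/8$. Hence

$$\sum_z\mu_zh^2(Q,Q_z)\ge\eta^2/16.\tag{7}$$

### B.3 Detecting the planting is expensive

Fix a group $g$ and give all other groups their random null counts. Average over these counts in the following two definitions:

- $D_g(k,k')$ is the squared Hellinger distance between the transcript laws with counts $k$ and $k'$ in group $g$;
- $\nu_g(k)$ is the expectation of $T_g$ with count $k$ in group $g$.

Put $\bar\nu_g=\mathbb E\,\nu_g(x_{J_g})$. Then $\sum_g\bar\nu_g$ is the selector's cost on the null pool, so it is at most $T$.

A transcript's probability is a product of a factor for the selector and one factor for each group, depending only on that group's count. Convexity and Lemma 2 therefore give

$$h^2(Q,Q_z)\le4\sum_g\mathbb E\,D_g(x_{J_g},y^z_{J_g}).\tag{8}$$

Now fix $g$, an index $j\in[j_0,j_1]$ and a count $y\ne x_j$. Let $e=(g,l,u)$ be the probe with $\{l,u\}=\{x_j,y\}$.

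**A high price makes the move hard to see.** For $j_0\le i\le j$, the counts $x_i,x_j,y$ all lie in $[\min\{x_i,l\},u]$. The triangle inequality and Lemma 3 give

$$D_g(x_j,y)\le2D_g(x_i,x_j)+2D_g(x_i,y)\le240\,\nu_g(x_i)/c_e(x_i).$$

The function $c_e$ is nondecreasing, and it is constant from $l\le x_j$ onward. Using $P_g(K>x_{i-1})<2^{1-i}$ and (5),

$$C_e\le c_e(x_{j_0})+\sum_{i=j_0+1}^j2^{1-i}c_e(x_i)\le2\sum_{i=j_0}^j\mathbb P(J_g=i)\,c_e(x_i).$$

Multiplying by $D_g(x_j,y)$ and bounding each term by the previous display yields

$$D_g(x_j,y)\,C_e\le480\,\bar\nu_g.\tag{9}$$

**A low price makes the move rare.** Let $\omega(y)$ be $\mu\{z:y^z_j\ge y\}$ if $y>x_j$, and $\mu\{z:y^z_j\le y\}$ if $y<x_j$.

Suppose $y>x_j$. Every counted witness has $x^z_{j-3}\ge u$, so $P_{zg}(K\ge u)\ge2^{3-j}$. Meanwhile $P_g(K>l)<2^{-j}$. Jensen's inequality over the second witness in $I_e$ gives $I_e\ge2^{2-j}\omega(y)$.

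Suppose $y<x_j$. Every counted witness has $x^z_{j+3}\le l$, so $P_{zg}(K>l)<2^{-j-3}$. Meanwhile $P_g(K\ge u)\ge2^{-j}$. Jensen's inequality over the first witness gives $I_e\ge2^{-j-1}\omega(y)$.

In both cases $\omega(y)\le2^{j+1}C_e/\gamma$. Combining this with (9),

$$D_g(x_j,y)\,\omega(y)\le b_{gj}:=960\cdot2^j\,\bar\nu_g/\gamma.\tag{10}$$

**Summation.** Fix $s>0$. On each side of $x_j$, apply (10) to the nearest $y$ with $D_g(x_j,y)>s$, if there is one. This gives $\mu\{z:D_g(x_j,y^z_j)>s\}\le2b_{gj}/s$.

Put $s_0=\eta^2/(128G)$, so that $\ln(1/s_0)\le2\Lambda$. Since $D_g\le1$, integrating over $s$ gives

$$\sum_z\mu_zD_g(x_j,y^z_j)\le s_0+4\Lambda b_{gj}.$$

Insert this in (8), and use (5), (7) and $j_1-j_0+1\le2\Lambda$:

$$\frac{\eta^2}{16}\le\frac{\eta^2}{32}+4\cdot4\Lambda\cdot2\Lambda\cdot960\,\frac{LT}\gamma.$$

Since $L<128\Lambda/\eta$, we conclude that $\gamma\le2^{27}\eta^{-3}\Lambda^3T$. □

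## C The Upper Bound: Proof of Theorem 1(b)

Write $\delta'=\delta+\eta$ and $\Gamma=\Gamma_{\delta'}$. Part (a) and $T^*_\delta\le N$ give $16\Gamma\le B/2$.

### C.1 A good plan exists

**Lemma 4.** *If $\gamma\ge8\Gamma$, then $V(\mu,\gamma)\le\delta'$ for every $\mu$.*

*Proof.* Replace each maximum in (2) by a maximum over laws $P_{zg}$ on $\mathcal K_{zg}$. Together with $\mu$, these laws form a prior. The objective becomes

$$\sum_z\mu_z\Big[1-\sum_m\xi_{mz}(1-\sigma_{mz})\Big]+\sum_eq_eC_e-\frac\gamma4\sum_{e,z,z'}\mu_z\mu_{z'}r_{ezz'}\big(P_{zg}(K\ge u)-4P_{z'g}(K>l)\big),$$

where $e=(g,l,u)$. It is affine in the plan and affine in $(P_{zg})$, and both range over polytopes. By the minimax theorem, it suffices to find a plan for each prior.

If the prior is not $\delta'$-ambiguous, let $m$ violate the ambiguity condition. Take $\pi_m=1$, $\xi_{mz}=\mathbf 1\{\sigma_{mz}\le1\}$ and $q=0$. The objective is $\sum_z\mu_z\min\{1,\sigma_{mz}\}\le\delta'$.

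Otherwise, (1) supplies a probe with $C_e\le\Gamma I_e$. Take $\xi=0$ and $q_e=1$. Set $r_{ezz'}=1$ where the last parenthesis is positive, and 0 elsewhere. The objective is $1+C_e-\gamma I_e/4\le2C_e-2\Gamma I_e\le0$. □

Every round therefore has $\gamma\le16\Gamma$. Since $|\psi_{ez}|\le q_e$, we also have $|v_z|\le1+G+N+\gamma\le B$. Finally $\epsilon B\le1/2$, so Steps 2 and 4 are well defined.

### C.2 The weight of the true witness

Fix a completion with counts $k$. Condition on orderings for which Lemma 1 holds, and write $c_e$ and $\psi_{ez}$ for their values at the true counts. Let $z$ consist of a best candidate and its worst-group risk. Then $k_g\in\mathcal K_{zg}$ for all $g$. Moreover, $\mathrm{Reg}_m>\tau$ exactly when $\phi_{mzg}(k_g)=1$ for some $g$.

Consider one round, conditional on the past. Put $\mathrm{fail}=\pi\{m:\mathrm{Reg}_m>\tau\}$ and $\mathrm{price}=\sum_eq_ec_e$. Since $0\le\xi_{mz}\le\pi_m$,

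$$\mathrm{fail}\le\sum_m(\pi_m-\xi_{mz})+\sum_{m,g}\xi_{mz}\phi_{mzg}(k_g).$$

By (2), it follows that

$$v_z+\gamma\sum_e\psi_{ez}\ge\mathrm{fail}+\mathrm{price}.\tag{11}$$

We bound the three contributions to the change in $\ln\mu_z$.

*The transfer.* For $s,s'\in[0,1/2]$,

$$\ln(1+s-s')\ge\ln(1+s)+\ln(1-s')\ge s/2-2s'.$$

Apply this with $s=a^+_{ez}/(2q_e)$ and $s'=a^-_{ez}/(2q_e)$. The bounds on $o_e$ in Lemma 1 give $\mathbb E\ln f_z\ge\epsilon\gamma\sum_e\psi_{ez}$.

*The second factor.* We have $\ln(1+\epsilon v_z)\ge\epsilon v_z-\epsilon^2B^2$.

*The normalizer.* Transfers preserve mass, so $\sum_{z'}\mu_{z'}f_{z'}=1$. Also $|f_{z'}-1|\le1/2$ and $\sum_{z'}\mu_{z'}v_{z'}\le\delta'$. The normalizer is thus at most $1+\epsilon\delta'$, plus $\epsilon B/2$ if a probe runs. A probe runs with probability at most $\epsilon B$. Hence the expected logarithm of the normalizer is at most $\epsilon\delta'+\epsilon^2B^2/2$.

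To control bit lengths, store unnormalized weights and round them down after each update, with relative error at most $\epsilon^2$. This costs at most $2\epsilon^2\le\epsilon^2B^2/2$. Adding the contributions and using (11) and $2\epsilon B^2=\eta/4$,

$$\mathbb E[\text{change in }\ln\mu_z]\ge\epsilon\,(\mathrm{fail}+\mathrm{price}-\delta'-\eta/4).$$

Over all rounds, $\ln\mu_z$ increases by at most $\ln|\mathcal Z|\le\Lambda\le\epsilon H\eta/4$. Therefore

$$\frac1H\sum_{t=1}^H\mathbb E[\mathrm{fail}_t+\mathrm{price}_t]\le\delta'+\eta/2.\tag{12}$$

### C.3 Error, labels and time

By (12) and Lemma 1, the error probability is at most $\delta'+\eta/2+\eta/(2N)\le\delta+2\eta$.

If $\Gamma=0$, every round has $\gamma=0$ and no label is read. Otherwise $\Gamma\ge1$. On the event of Lemma 1, (12) bounds the expected number of labels by

$$33\Lambda\sum_t\mathbb E[\epsilon\gamma_t\,\mathrm{price}_t]\le33\Lambda\cdot16\Gamma\cdot\epsilon H\cdot2\le5280\,\eta^{-1}\Lambda^2\Gamma.$$

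Labels are reused across probes, so at most $N$ are ever read. The complementary event thus adds at most $\eta/2$, and the stated bound follows.

There are at most $N^2$ probes and $2MN$ witnesses. The number of rounds is polynomial, and each solves $O(\log B)$ linear programs. Each stored weight changes by a bounded factor per round and has $O(\log(1/\epsilon))$ significant bits. These programs therefore have polynomial bit size. □

## D Monotone Formulas and Hardness

**Proof of Theorem 2.** Averaging over $A\sim\mu$ shows that $\Phi\le G$.

*Upper bound.* Let $\mu$ be uniform on the terms containing no known error, and stop if there are none. Choose $A\in\mathcal A$ minimizing $\sum_{g\in A}1/\mu(g)$. A discarded term has an infinite sum, so $A$ is a surviving term. Read its bits in increasing order of $\mu(g)$ until an error appears, and then repeat. If none appears, return $A$.

Suppose the first error is the $i$th bit read, in group $g$. The ordering gives $i/\mu(g)\le\Phi$. The round thus costs at most $\Phi\mu(g)$ and discards a fraction $\mu(g)$ of the surviving terms. A final round without an error costs $|A|\le\Phi$, and we count it as discarding all survivors. The discarded fractions sum to at most $\sum_{i\le M}1/i\le1+\ln M$.

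*Lower bound.* Fix $\mu$ and put $\Phi'=\min_A\sum_{g\in A}1/\mu(g)$. Form a null input by setting $k_g=1$ independently with probability

$$p_g=\min\Big\{1,\ \frac{\ln(12M)}{\Phi'\mu(g)}\Big\}.$$

Each term is clean with probability at most $1/(12M)$. Form a planted input by drawing an independent $A\sim\mu$ and clearing its bits. An algorithm with error at most $1/3$ reports no clean term with probability at least $2/3-1/12$ on the null input, and at most $1/3$ on the planted input.

Run it on both inputs with the same coins. The runs differ only if the null run reads an error in $A$. Whether $g$ is read in the null run is independent of $k_g$. So if the expected cost is at most $T$,

$$\frac14\le\sum_g\mathbb P(g\text{ is read})\,p_g\,\mu(g)\le\frac{T\ln(12M)}{\Phi'}.$$

Take the supremum over $\mu$. □

**Proof of Proposition 1.** Let the terms be the edges of a graph with $G$ vertices, none isolated. Let $\kappa$ be the largest size of an inclusion-minimal vertex cover. Approximating $\kappa$ within $G^{1/2-\alpha}$ is NP-hard for every $\alpha>0$ (Boria et al., 2015). It suffices to show that $\kappa/3\le T^*_\delta\le2\kappa$.

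Place the errors on a minimal cover of size $\kappa$. Clearing any one of them creates a clean edge. Each must therefore be read with probability at least $1-2\delta\ge1/3$.

Conversely, read any minimal cover and let $S$ be its clean part. If $S$ contains an edge, stop. Otherwise extend $S$ to a maximal independent set. Its complement is a minimal cover containing every neighbor of $S$. Reading that cover reveals all clean edges. □

**Proof of Proposition 2.** It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $0.88$ of the clauses can be satisfied (Håstad, 2001). Take 18 disjoint copies of a formula. Each variable becomes a group with two known labels and two unknown labels $(y_1,y_2)$. Interpret $(1,0)$ as true, $(0,1)$ as false, and other values as unassigned.

There is one candidate for each clause, and one *guard* candidate for each copy. Their error counts in a variable's group are as follows.

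- A clause containing the variable positively predicts $(0,1)$ and errs on one known point. It makes $2+y_1-y_2$ errors.
- A clause containing it negatively predicts $(1,0)$ and errs on one known point. It makes $2-y_1+y_2$ errors.
- The guard of a different copy predicts $(0,0)$ and errs on both known points. It makes $2+y_1+y_2$ errors.
- Every other candidate errs on neither known point, so it makes at most two errors.

Add a group of eight known points, on which clauses make five errors and guards make none. A clause then has worst-group risk $6/8$ if satisfied and $5/8$ otherwise. A guard has risk $4/8$ if all unknown labels outside its copy are zero, and at least $6/8$ otherwise. Set $\tau=1/8$.

A clause exceeds the tolerance only if it is satisfied and all other copies have zero labels. If at most $0.88$ of the clauses can be satisfied, a uniformly random clause therefore fails with probability at most $0.88/18<0.05$. So $T^*_{0.05}=0$, and the supposed selector never queries.

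If the formula is satisfiable, consider the 18 labelings that give one copy a satisfying assignment and the others zero labels. Every candidate exceeds the tolerance on at least one of them. Runs that make no query have the same law under all 18. A $0.055$-correct selector thus makes no query with probability at most $18\cdot0.055=0.99$.

Running the selector repeatedly and watching for a first query distinguishes the two cases in randomized polynomial time. □
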